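# A weak local oscillator attains the quantum limit of density matrix estimation with lossy detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum homodyne tomography the signal is mixed with a very intense local oscillator and sent to two photodetectors of efficiency $\eta<1$. We ask whether this is the best use of the apparatus when the density matrix satisfies $|\rho_{j,k}|\le Ce^{-B(j+k)^{r/2}}$. For $r=2$ it is not. If the oscillator has a random amplitude, with a median of one photon, and both counts are kept, then a procedure that knows neither $B$ nor $C$ has squared $\ell_2$ error $n^{-\theta}$ up to logarithms, for an explicit $\theta=\theta(B,\eta)$. No measurement of the attenuated light has a better exponent, even if it acts jointly on all $n$ copies. The usual homodyne scheme, like every measurement with nonnegative Wigner functions, has a strictly smaller exponent for all $B>0$ and $0<\eta<1$. For $r<2$, in contrast, no measurement improves the logarithm of the homodyne rate to first order.

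## 1 Introduction

Homodyne tomography with lossy detectors is a severely ill-posed inverse problem. Its difficulty has two possible sources: the photons that are lost, and the way in which the remaining ones are measured. This paper separates them. We first recall the physics that is needed and refer to [1] for details.

### 1.1 Physical background

**States and losses.** A state of one mode of light is a positive operator $\rho$ of trace one. We identify it with its matrix $[\rho_{j,k}]$ in the Fock basis $(\psi_j)_{j\ge0}$, and write $W_\rho$ for its Wigner function. If each photon survives with probability $\eta\in(0,1)$, the state becomes $\rho^\eta$, where

$$\rho^\eta_{j,k}=\eta^{(j+k)/2}\sum_{i\ge0}\binom{j+i}{i}^{1/2}\binom{k+i}{i}^{1/2}(1-\eta)^i\rho_{j+i,k+i}.\tag{1}$$

We use the same notation for any trace class operator. The efficiency $\eta$ is known, and $\gamma:=(1-\eta)/(4\eta)$.

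**The homodyne apparatus.** A balanced beam splitter mixes the signal with a laser beam, the local oscillator. Two detectors of efficiency $\eta$ then count $I_1$ and $I_2$ photons. This is equivalent to using ideal detectors on $\rho^\eta$ and on an attenuated oscillator, whose amplitude we call $z\in\mathbb C$. Thus

$$\mathbb P_\rho(I_1=i_1,I_2=i_2\mid z)=\langle v_{z,i_1,i_2},\rho^\eta v_{z,i_1,i_2}\rangle .$$

The vectors $v_{z,i_1,i_2}$ are determined by their scalar products with the exponential vectors $\mathbf e_\mu=\sum_j\mu^j\psi_j/\sqrt{j!}$, $\mu\in\mathbb C$:

$$\langle v_{z,i_1,i_2},\mathbf e_\mu\rangle=e^{-|z|^2/2}\frac{(\mu+z)^{i_1}(\mu-z)^{i_2}}{\sqrt{2^{i_1+i_2}\,i_1!\,i_2!}}.\tag{2}$$

The beam splitter conserves photons. Hence $I_1+I_2$ is distributed as the photon number of $\rho^\eta$ plus an independent Poisson variable of mean $|z|^2$.

In the usual scheme $|z|\to\infty$ and only the rescaled difference $I_1-I_2$ is kept. Its density is a Radon transform of $W_{\rho^\eta}$.

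### 1.2 Statistical model

In the *weak-oscillator model* we observe $n$ independent copies of $(Z,I_1,I_2)$. The amplitude $Z$ is drawn by the experimenter from the density

$$\pi^{-1}(1+|z|^2)^{-2},\qquad z\in\mathbb C .$$

This law does not depend on $n$ or on the state, and the median of $|Z|^2$ is $1$.

We compare this model with all other ways of using the light that survives. A *strategy* is an arbitrary measurement (POVM) of $(\rho^\eta)^{\otimes n}$ followed by an estimator $\hat\rho$. Sequential and entangled measurements are allowed. Amplifying the signal before the loss is not.

A strategy is *Wigner-positive* if there is a Markov kernel $\mathsf K$ such that

$$\mathbb P_\rho(A)=\int_{\mathbb R^{2n}}\mathsf K(A\mid x)\,W_{\rho^\eta}^{\otimes n}(x)\,dx$$

for every event $A$, whenever $W_{\rho^\eta}$ is integrable. Examples are the usual homodyne scheme with any sequential choice of phases, heterodyne detection, and joint Gaussian measurements with feed-forward (see [2]).

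The error is measured in the norm $\|\nu\|_2^2=\sum_{j,k}|\nu_{j,k}|^2$, over the classes

$$\mathcal R(C,B,r)=\{\rho\text{ state}:\ |\rho_{j,k}|\le Ce^{-B(j+k)^{r/2}}\},\qquad C\ge1,\ B>0,\ 0<r\le2 .$$

Number, coherent, cat, squeezed and thermal states all belong to classes with $r=2$.

### 1.3 Outline of the results

We determine the minimax rate over $\mathcal R(C,B,2)$ among all strategies, up to logarithms. It is attained adaptively in the weak-oscillator model, and it is out of reach of Wigner-positive strategies. The main tool is an explicit family of pattern functions for the joint counts. Their variance matches what an arbitrary measurement allows, up to a polynomial in the indices.

The statistical literature takes the strong oscillator as given. Aubry, Butucea and Meziani [3] studied the classes above and stated the rate $n^{-B/(B+4\gamma)}$, up to logarithms, for $r=2$ and $\eta>1/2$. Alquier, Meziani and Peyré [4], whose paper prompted our question, stated the same rate with high probability for a soft-thresholding estimator that does not need to know the class. Minimax bounds for the Wigner function over smoothness classes are in [5, 6].

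Weak oscillators are well known in quantum optics. Reconstruction from displaced photon counts goes back to [7, 8, 9]. The balanced apparatus with number-resolving detectors has been built [10, 11], and identifiability from its counts is studied in [12]. The closest results to ours are those of Kiesel [13] and of Teo, Jeong and Sánchez-Soto [14]. They show that displaced counting can estimate quasiprobabilities or moments with a smaller variance than homodyne or heterodyne detection. The share of the quantum Fisher information that these last two schemes recover near Gaussian states is studied in [15]. We know of no earlier result in which weakening the oscillator changes the rate of convergence, nor of a determination of the best exponent over all measurements.

Treating loss as an affine substitution in a generating function, and comparing that function on several discs, is an idea from classical population recovery [16, 17]. Our procedure also borrows the median of means [18], Lepski's selection principle [19], and the view taken in [4] of an estimator as the projection of zero on confidence regions.

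Section 2 contains the procedure and the theorems. Section 3 evaluates the exponents. The proofs are in the Appendices.

## 2 Density matrix estimation

### 2.1 An adapted basis

We encode the $d$-th subdiagonal of a matrix $\nu$ by

$$F^\nu_d(s):=\sum_{k\ge0}\binom{k+d}{k}^{1/2}\nu_{k+d,k}\,s^k,\qquad d\ge0 .$$

By (1) and the binomial formula,

$$F_d^{\nu^\eta}(\zeta)=\eta^{d/2}F_d^\nu(1-\eta+\eta\zeta).\tag{3}$$

Given $B>0$, define $R,t$ and $b,L,L_0>B$ by

$$R=e^{2B},\qquad t=e^{2b}=1+\frac{R-1}{\eta},\qquad \cosh L=e^{b-B}\cosh B,\qquad \cosh L_0=\cosh L\cosh b .$$

Let $\tau_R=\mathrm{diag}\big((1-1/R)R^{-j}\big)$ be the thermal state of ratio $1/R$. By (3), $(\tau_R)^\eta=\tau_t$.

Let $\mathbb D$ be the open unit disc. For a disc $U=c+a\mathbb D$, let $\mathcal H_d(U)$ be the Hilbert space of holomorphic functions on $U$ with reproducing kernel

$$\Big(\frac{a}{a^2-(s-c)\overline{(s'-c)}}\Big)^{d+1},$$

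and let $\|\cdot\|_{d,U}$ be its norm. These are the classical Hardy and weighted Bergman spaces. The kernel is Möbius covariant, so for *every* Möbius map $\varphi$ of $U$ onto $\mathbb D$,

$$\binom{k+d}{k}^{1/2}\varphi^k(\varphi')^{(d+1)/2},\quad k\ge0,\quad\text{is an orthonormal basis of }\mathcal H_d(U).\tag{4}$$

Three discs matter: $\mathbb D$, $R\mathbb D$ and $D:=1-\eta+\eta\sqrt t\,\mathbb D$. Taking $\varphi$ affine in (4) and using (3), we get

$$\|F^\nu_d\|_{d,\mathbb D}^2=\sum_k|\nu_{k+d,k}|^2,\qquad \|F^\nu_d\|_{d,R\mathbb D}^2=R\sum_k|\nu_{k+d,k}|^2R^{2k+d},\tag{5}$$

$$\|F^\nu_d\|_{d,D}^2=\eta\,t^{(d+1)/2}\sum_k|\nu^\eta_{k+d,k}|^2\,t^k.\tag{6}$$

These norms measure, in order, the error, the decay of the entries, and the information left after the loss.

By Lemma 3 there is $\xi\in(0,R)$ such that $m(s):=R(s-\xi)/(R^2-\xi s)$ maps $R\mathbb D$ onto $\mathbb D$ and $D$ onto $e^{-L}\mathbb D$. We set

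$$e_{k,d}:=\binom{k+d}{k}^{1/2}m^k(m')^{(d+1)/2},\qquad V_{k,d}:=e^{(2k+d)L+db}.$$

Let $\rho$ be a state with $F_0^\rho(R)=\sum_j\rho_{j,j}R^j<\infty$. Since $|\rho_{j,k}|^2\le\rho_{j,j}\rho_{k,k}$, (4) and (5) give expansions

$$F_d^\rho=\sum_k c_{k,d}(\rho)\,e_{k,d},\qquad \sum_{k,d}|c_{k,d}(\rho)|^2\le R\,F_0^\rho(R)^2.\tag{7}$$

We shall estimate the coefficients $c_{k,d}(\rho)$ instead of the entries of $\rho$.

### 2.2 Pattern functions for the counts

For $|\zeta|<\sqrt t$, put

$$y=\mathrm i\,\frac{1-\zeta}{|1-\zeta|}\sqrt{\frac{t-|\zeta|^2}{t(t-1)}},\qquad s_\pm=\frac{\zeta\pm ty}{1\pm y},\qquad w=\frac{t-\zeta}{1-y^2},$$

where $(1-\zeta)/|1-\zeta|$ is read as $1$ at $\zeta=1$. We check in Appendix A that $y\ne\pm1$. Define

$$g_{d,\zeta}(z,i_1,i_2):=\frac{w}{\sqrt{d!}}\,(1+|z|^2)^2\Big(\frac zy\Big)^d e^{-(t-1)|z|^2}s_+^{i_1}s_-^{i_2}.$$

The pattern function of $c_{k,d}$ is

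$$G_{k,d}:=\eta^{-d/2}\int_0^{2\pi}\frac{g_{d,\zeta(\phi)}}{e_{k,d}(s(\phi))}\,\frac{d\phi}{2\pi},$$

where $s(\phi)=1-\eta+\eta\zeta(\phi)\in D$ is given by $m(s(\phi))=e^{-L+\mathrm i\phi}\sqrt{(k+1)/(k+d+2)}$. We also need the constant

$$\kappa:=\frac{4t^4R(R+\xi)}{(t-1)^3(R-\xi)} .$$

### 2.3 Estimation procedure

Fix a tolerance level $\varepsilon\in(0,1/16]$ and put

$$N:=\frac{n}{\log(1/\varepsilon)},\qquad \ell:=\lceil\log N\rceil,\qquad \mathcal B:=\{i/\ell:\ 1\le i\le\ell^2\},\qquad K:=\lceil8\log(8\ell^6/\varepsilon)\rceil .$$

We assume that $N$ exceeds an absolute constant, so that $n_K:=\lfloor n/K\rfloor\ge N/\ell$. A superscript $\beta$ indicates an object built with $\beta$ in place of $B$.

Form $K$ disjoint blocks of $n_K$ observations. For $\beta\in\mathcal B$ and $V^\beta_{k,d}\le N$, let $\hat c^\beta_{k,d}$ be the median of the block averages of $G^\beta_{k,d}$, taken separately for real and imaginary parts.

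Let $\mathcal K_\beta$ be the set of states $\nu$ with $\sum_j\nu_{j,j}e^{2\beta j}\le\ell^2$ such that

$$\big|c^{\beta'}_{k,d}(\nu)-\hat c^{\beta'}_{k,d}\big|^2\le\frac{4\ell^2\kappa^{\beta'}(k+d+2)^3\,V_{k,d}^{\beta'}}{n_K}\tag{8}$$

for all $\beta'\le\beta$ in $\mathcal B$ and all $(k,d)$ with $V^{\beta'}_{k,d}\le N$. These sets are convex, compact for $\|\cdot\|_2$, and decreasing in $\beta$.

Our estimator $\tilde\rho$ is the element of least norm of the smallest nonempty $\mathcal K_\beta$. If all are empty, $\tilde\rho$ is the vacuum. The estimator is always a state, and it uses no bound on $B$ or $C$.

### 2.4 Main results

For $x\in[0,1]$, let

$$S(x;L,b):=\frac{\sinh L\,\big[\cosh L\cosh(xb)-\cosh((1-x)L)\big]}{\sinh((2-x)L)} .$$

This function increases strictly from $0$ to $\cosh L\cosh b-1$. Since $\cosh L_0-1>\sinh^2B$, there are unique $\theta,\theta_0\in(0,1)$ such that

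$$S(\theta;L,b)=\sinh^2B=S(\theta_0;L_0,0).$$

One has $1/S(x;L_0,0)=\coth L_0\coth(xL_0/2)-1$, so that

$$\theta_0=\frac{2}{L_0}\operatorname{artanh}\big(\tanh^2B\,\coth L_0\big).\tag{9}$$

We begin with the variance bound on which the procedure rests.

**Proposition 2.1.** *In the weak-oscillator model, every state with $F_0^\rho(R)<\infty$ satisfies, for all $k,d\ge0$,*

$$\mathbb E_\rho G_{k,d}=c_{k,d}(\rho),\qquad \mathbb E_\rho|G_{k,d}|^2\le\kappa\,(k+d+2)^3\,V_{k,d}\,F_0^\rho(R).$$

In the four theorems below, $\eta\in(0,1)$, $B>0$, $C\ge1$ and $\varepsilon\in(0,1/16]$ are arbitrary, and $N\ge N_0$. The positive constants $N_0,\mathcal C_1,\mathcal C_2,\mathcal C_3$ do not depend on $n$, $\varepsilon$, the state or the strategy.

**Theorem 2.1.** *In the weak-oscillator model, for every $\rho\in\mathcal R(C,B,2)$, with probability at least $1-\varepsilon$,*

$$\|\tilde\rho-\rho\|_2^2\le\mathcal C_1(\log N)^7N^{-\theta}.$$

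**Theorem 2.2.** *For every strategy there is $\rho\in\mathcal R(C,B,2)$ such that, with probability larger than $\varepsilon$,*

$$\|\hat\rho-\rho\|_2^2\ge\mathcal C_2(\log N)^{-1/2}N^{-\theta}.$$

The procedure is therefore optimal up to logarithms, both in $n$ and in the tolerance level. Taking $\varepsilon=1/n$ in Theorem 2.1 and $\varepsilon=1/16$ in Theorem 2.2 shows that the minimax mean squared error over all strategies is $n^{-\theta+o(1)}$. Entanglement between copies, feedback and knowledge of $B$ can gain at most logarithmic factors.

The strong oscillator, on the other hand, costs a power of $n$.

**Theorem 2.3.** *For every Wigner-positive strategy there is $\rho\in\mathcal R(C,B,2)$ such that, with probability larger than $\varepsilon$,*

$$\|\hat\rho-\rho\|_2^2\ge\mathcal C_3(\log N)^{-1/2}N^{-\theta_0}.$$

*Moreover*

$$\frac{B}{B+4\gamma}<\theta_0<\theta .$$

For slower decay, the gain disappears to first order.

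**Theorem 2.4.** *Let $0<r<2$ and $B_1>B$. For every strategy there is $\rho\in\mathcal R(C,B,r)$ such that, with probability larger than $\varepsilon$,*

$$\|\hat\rho-\rho\|_2^2\ge\exp\Big(-2B_1\Big(\frac{\log N}{8\gamma}\Big)^{r/2}\Big).$$

For comparison, Theorem 4 of [3], written there for $C=1$, gives for every $B_2<B$ a homodyne kernel estimator with risk $O\big(\exp(-2B_2(\log n/(8\gamma))^{r/2})\big)$.

We make no attempt to optimize the logarithmic factors. Our model also assumes exact number resolution and no dark counts.

## 3 Numerical evaluation of the exponents

Table 1 gives the three exponents for $B=\log2$, for which $\tau_R$ has mean photon number $1/3$.

**Table 1.** Exponents of $n$ in the squared error, for $B=\log 2$.

| $\eta$ | $B/(B+4\gamma)$ | $\theta_0$ (bound for the strong oscillator) | $\theta$ (weak oscillator) |
|---|---|---|---|
| 0.90 | 0.86 | 0.88 | 0.93 |
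| 0.75 | 0.68 | 0.73 | 0.82 |
| 0.50 | 0.41 | 0.53 | 0.63 |

For fixed $B$ and $\eta\to1$, Lemma 5 gives $1-\theta\sim2\gamma/B$. For good detectors, the distance to the parametric exponent is thus half of that in [3, 4].

We quote $B/(B+4\gamma)$ only for comparison. Its derivation in [3, 4] uses the bound $\sum_{j+k\le M}\|f^\eta_{j,k}\|_\infty^2=O(M^{1/3}e^{8\gamma M})$ on the homodyne pattern functions. That bound needs a correction, because the Laplace transform of the Laguerre polynomials gives $|f^\eta_{k,k}(0)|=\frac{2}{1-4\gamma}\big(\frac{1+4\gamma}{1-4\gamma}\big)^k$. Nothing in the present paper relies on it.

## Appendix A. Proof of Proposition 2.1

**Lemma 1.** *If $F_0^\rho(R)<\infty$ and $|\zeta|<\sqrt t$, then*

$$\mathbb E_\rho\,g_{d,\zeta}=F_d^{\rho^\eta}(\zeta),\qquad \mathbb E_\rho|g_{d,\zeta}|^2\le\frac{4t^4(d+2)^2}{(t-1)^3}\Big(1-\frac{|\zeta|^2}{t}\Big)^{-d}F_0^\rho(R).$$

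*Proof.* By construction, $\mathrm{Re}(y\bar\zeta)=\mathrm{Re}\,y$ and $(t-1)|y|^2=1-|\zeta|^2/t$. Expanding the squares gives

$$|\zeta\pm ty|^2=t\,|1\pm y|^2 .$$

If $1\pm y$ vanished, this would force $\zeta=t$, which is excluded. So $s_\pm$ and $w$ are well defined, and $|s_\pm|^2=t$. From $s_\pm=t-(t-\zeta)/(1\pm y)$ we get

$$\frac{s_++s_-}{2}=t-w,\qquad\frac{s_+-s_-}{2}=wy,\qquad t-w+wy^2=\zeta.\tag{10}$$

In particular $\mathrm{Re}\,w\ge t-\sqrt t>0$ and $|w|\le2t$.

*Second moment.* Conservation of photons and (3) give

$$\mathbb E_\rho[t^{I_1+I_2}\mid Z=z]=e^{(t-1)|z|^2}F_0^{\rho^\eta}(t)=e^{(t-1)|z|^2}F_0^\rho(R).$$

Therefore

$$\mathbb E_\rho|g_{d,\zeta}|^2=\frac{|w|^2F_0^\rho(R)}{d!\,|y|^{2d}}\int_0^\infty x^d(1+x)^2e^{-(t-1)x}\,dx\le\frac{|w|^2F_0^\rho(R)}{|y|^{2d}(t-1)^{d+1}}\cdot\frac{t^2(d+2)^2}{(t-1)^2},$$

and the stated bound follows.

*Mean.* On the Hilbert space of vectors $f$ with $\sum_jt^j|f_j|^2<\infty$, consider the form

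$$Q(f,f')=\int_{\mathbb C}\sum_{i_1,i_2}g_{d,\zeta}(z,i_1,i_2)\,\langle v_{z,i_1,i_2},f\rangle\,\overline{\langle v_{z,i_1,i_2},f'\rangle}\;\frac{d^2z}{\pi(1+|z|^2)^2}.$$

It converges absolutely and is bounded, by the Cauchy–Schwarz inequality and the preceding computation with $|f\rangle\langle f|$ in place of $\rho^\eta$.

For $\mathrm{Re}\,w>0$ we have the Gaussian integral

$$\frac w\pi\int_{\mathbb C} z^de^{-w|z|^2+A\bar z+A'z}\,d^2z=(A/w)^de^{AA'/w}.$$

With (2) and (10), it yields

$$Q(\mathbf e_\mu,\mathbf e_{\mu'})=\frac{w}{\pi\sqrt{d!}\,y^d}\int_{\mathbb C}z^d\,e^{-w|z|^2+(t-w)\mu\bar\mu'+wy(\mu\bar z+z\bar\mu')}\,d^2z=\frac{\mu^d}{\sqrt{d!}}\,e^{\zeta\mu\bar\mu'} .$$

The right-hand side is $F_d^\nu(\zeta)$ for $\nu=|\mathbf e_\mu\rangle\langle\mathbf e_{\mu'}|$. The form $(f,f')\mapsto F_d^{|f\rangle\langle f'|}(\zeta)$ is also bounded, because $|\zeta|<t$. The exponential vectors span a dense subspace, so the two forms coincide. Summing over a spectral decomposition of $\rho^\eta$ finishes the proof. □

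*Proof of Proposition 2.1.* By Lemma 1 and (3), $\mathbb E_\rho G_{k,d}$ is the average over $\phi$ of $F^\rho_d(s(\phi))/e_{k,d}(s(\phi))$. The ratio $e_{j,d}/e_{k,d}$ is a multiple of $m^{j-k}$, so by (7) this average is $c_{k,d}(\rho)$.

Put $x=(k+1)/(k+d+2)$. The map $e^Lm:D\to\mathbb D$ preserves the Poincaré metric. At $s=s(\phi)$ this reads

$$\eta\sqrt t\,|m'(s)|\,(1-|\zeta|^2/t)=e^{-L}(1-x).$$

Consequently

$$\eta^d\,|e_{k,d}(s)|^2\Big(1-\frac{|\zeta|^2}t\Big)^d=\frac{|m'(s)|}{V_{k,d}}\binom{k+d}{k}x^k(1-x)^d .$$

On $R\mathbb D$ we have $1/|m'|\le R(R+\xi)/(R-\xi)$. Also, $k+1$ is a mode of the law $\mathrm{Bin}(k+d+2,x)$, so

$$\binom{k+d}{k}x^k(1-x)^d=\frac{k+d+2}{k+d+1}\binom{k+d+2}{k+1}x^{k+1}(1-x)^{d+1}\ge\frac{k+d+2}{(k+d+1)(k+d+3)}\ge\frac1{k+d+2}.$$

Minkowski's inequality and Lemma 1 now give the bound on the second moment. □

## Appendix B. Proof of Theorem 2.1

From now on, $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, $\varepsilon$, $k$ or $d$.

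For large $N$ there is $\beta\in\mathcal B\cap[B-2/\ell,B-1/\ell]$, and $\beta\ge B/2$. For $\rho\in\mathcal R(C,B,2)$,

$$\sum_j\rho_{j,j}e^{2\beta j}\le\frac{C}{1-e^{-2/\ell}}\le\ell^2 .$$

Consider a real variable of variance $\sigma^2$. By Chebyshev's inequality, each block average misses the mean by more than $2\sigma/\sqrt{n_K}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-K/8}$.

The condition $V_{k,d}^{\beta'}\le N$ forces $2k+d\le\ell^2$, so there are at most $4\ell^6$ constraints (8). Proposition 2.1 and a union bound over their real and imaginary parts show that $\rho\in\mathcal K_\beta$ with probability at least $1-8\ell^6e^{-K/8}\ge1-\varepsilon$. On this event $\tilde\rho\in\mathcal K_\beta$ too, since the sets are nested.

In the rest of the proof all objects are built with $\beta$. By continuity, the constants are uniform in $\beta\in[B/2,B]$. Put $\delta_{k,d}=c_{k,d}(\tilde\rho)-c_{k,d}(\rho)$. If $V_{k,d}\le N$, then $k+d\lesssim\ell$. So (8) and (7) give

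$$|\delta_{k,d}|^2\lesssim\ell^6\,V_{k,d}/N\quad\text{if }V_{k,d}\le N,\qquad\qquad\sum_{k,d}|\delta_{k,d}|^2\lesssim\ell^4 .$$

Lemma 4 gives $\|e_{k,d}\|^2_{d,\mathbb D}\le V_{k,d}^{-\theta}$. Since $\tilde\rho-\rho$ is self-adjoint, (5) and the Cauchy–Schwarz inequality yield

$$\|\tilde\rho-\rho\|_2^2\le4\sum_d\Big(\sum_{k:\,V_{k,d}\le N}|\delta_{k,d}|V_{k,d}^{-\theta/2}\Big)^2+4\sum_d\Big(\sum_k|\delta_{k,d}|^2\Big)\sum_{k:\,V_{k,d}>N}V_{k,d}^{-\theta}.$$

The sequence $k\mapsto V_{k,d}$ is geometric and $0<\theta<1$. The first sum over $d$ therefore has $O(\ell)$ nonzero terms, each $\lesssim\ell^6N^{-\theta}$. The second sum is $\lesssim\ell^4N^{-\theta}$. Hence

$$\|\tilde\rho-\rho\|_2^2\lesssim\ell^7N^{-\theta(\beta,\eta)}.$$

Finally $\partial_xS>0$ on $(0,1)$, so $\theta$ is a smooth function of $B$. As $|\beta-B|\le2/\ell$, we have $N^{-\theta(\beta,\eta)}\lesssim N^{-\theta(B,\eta)}$. □

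## Appendix C. Proofs of Theorems 2.2, 2.3 and 2.4

In each case we construct two states $\rho_0,\rho_1$ of the class such that no admissible test between them has both error probabilities at most $\varepsilon$. Apply this to the test that selects the state nearer to $\hat\rho$. It follows that, for $i=0$ or $i=1$,

$$\mathbb P_{\rho_i}\big(\|\hat\rho-\rho_i\|_2\ge\|\rho_1-\rho_0\|_2/2\big)>\varepsilon .$$

### C.1 A preliminary result

Let $d=d(k)\ge1$ be as in Lemma 4, and write $V=V_{k,d(k)}$. Up to a bounded term, $\log V$ is a positive multiple of $k$.

Let $\Delta$ be the self-adjoint matrix supported on the diagonals $\pm d$ with $F^\Delta_d=e_{k,d}$. Its trace is zero. By (4), (5) and Lemma 4,

$$\sum_{i,j}|\Delta_{i,j}|^2R^{i+j}=\frac2R,\qquad|\Delta_{i,j}|\le\min\big(R^{-(i+j)/2},V^{-\theta/2}\big),\qquad\|\Delta\|_2^2\gtrsim k^{-1/2}V^{-\theta}.\tag{11}$$

**Lemma 2.** *For every $h>0$ there is $A>0$ with the following property. Suppose that $\rho_0\ge h\tau_R$ and $\rho_1=\rho_0+\delta\Delta$ are states, and that $V\ge A\delta^2N$. Then no test between $(\rho_0^\eta)^{\otimes n}$ and $(\rho_1^\eta)^{\otimes n}$ has both error probabilities at most $\varepsilon$.*

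*Proof.* By (4) with $\varphi=e^Lm$, we have $\|e_{k,d}\|_{d,D}^2=e^{-(2k+d+1)L}$. Then (6) gives

$$\sum_j|\Delta^\eta_{j+d,j}|^2\,t^j=\frac{e^{-L-b}}{\eta V}.$$

Let $X$ have entries $X_{j+d,j}=\Delta^\eta_{j+d,j}(\tau_t)_{j,j}^{-1/2}$, and zeros elsewhere. Then $\Delta^\eta=X\tau_t^{1/2}+\tau_t^{1/2}X^*$ and $\|X\|_2^2\lesssim1/V$. Since $\rho_0^\eta\ge h\tau_t$, every bounded operator $E\ge0$ satisfies

$$|\mathrm{Tr}(E\Delta^\eta)|^2\le4\,\mathrm{Tr}(EXX^*)\,\mathrm{Tr}(E\tau_t)\le4h^{-1}\,\mathrm{Tr}(EXX^*)\,\mathrm{Tr}(E\rho_0^\eta).$$

For any measurement of one copy with finitely many outcomes, the two outcome laws thus satisfy $\chi^2(P_1,P_0)\le4\delta^2\|X\|_2^2/h$. This is at most $1/(4N)$ if $A$ is large. Their affinity $\sum_x\sqrt{P_0(x)P_1(x)}$ is then at least $1-1/(8N)$.

The fidelity $\mathcal F(\sigma,\sigma')=\mathrm{Tr}|\sqrt\sigma\sqrt{\sigma'}|$ is the infimum of this affinity over such measurements [20, 21]. It is multiplicative under tensor products. Hence

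$$\mathcal F\big((\rho_0^\eta)^{\otimes n},(\rho_1^\eta)^{\otimes n}\big)\ge\Big(1-\frac1{8N}\Big)^n>e^{-n/(4N)}=\varepsilon^{1/4}\ge2\sqrt\varepsilon .$$

A test with both error probabilities at most $\varepsilon$ would have affinity at most $2\sqrt\varepsilon$, which is impossible. □

### C.2 Proof of Theorem 2.2

Take $\rho_0=\tau_R$ and $\delta=(1-1/R)/2$. By (11), $\|\rho_0^{-1/2}\delta\Delta\rho_0^{-1/2}\|_2<1$, so $\rho_1=\rho_0+\delta\Delta$ is a state. Both states lie in $\mathcal R(1,B,2)$, since $\Delta$ vanishes on the main diagonal.

Choose the least $k$ with $V\ge A\delta^2N$. Then $V\asymp N$ and $k\asymp\log N$. Lemma 2 applies, and (11) gives $\|\rho_1-\rho_0\|_2^2\gtrsim(\log N)^{-1/2}N^{-\theta}$. □

### C.3 Proof of Theorem 2.3

The inequalities between the exponents are proved in Lemma 5.

*The two states.* Let $D_0$ be the disc with real diameter

$$\Big(1-2\eta,\ 1+\frac{2(R-1)}{t+3}\Big).$$

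Lemma 3 provides a Möbius map $m_0$ that sends $R\mathbb D$ onto $\mathbb D$ and $D_0$ onto $e^{-L_0}\mathbb D$. Let $\Delta$ now be the real diagonal matrix with

$$F_0^\Delta=F:=(m_0-m_0(1))\,m_0^k\,(m_0')^{1/2}.$$

Its trace is $F(1)=0$. By (4), $\|F\|^2_{0,R\mathbb D}\le2$, so $|\Delta_{j,j}|\le\sqrt2R^{-j}$. With $\sqrt2\,\delta=\min(1/R,1-1/R)$, both $\rho_0=\tau_R$ and $\rho_1=\tau_R+\delta\Delta$ belong to $\mathcal R(1,B,2)$.

By Lemma 3, the maximum of $|m_0|$ on the unit circle is $e^{-\theta_0L_0}$, attained at $-1$. On an arc of length $k^{-1/2}$ centred there, $|m_0|\ge(1-O(1/k))e^{-\theta_0L_0}$. Parseval's identity gives

$$\|\Delta\|_2^2\gtrsim k^{-1/2}e^{-2k\theta_0L_0}.\tag{12}$$

*Their Wigner functions.* The thermal state of quadrature variance $v$ has Wigner function $(2\pi v)^{-1}e^{-(q^2+p^2)/(2v)}$. Its generating function $F_0$ is $(1+(v-\frac12)(1-\zeta))^{-1}$. For $\tau_t$ the variance is $v_0=(t+1)/(2(t-1))$. For $v=(1-x)v_0$, the two functions equal respectively

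$$W_{\tau_t}\sum_jx^j\,\mathsf L_j\Big(\frac{q^2+p^2}{2v_0}\Big)\quad\text{and}\quad F_0^{\tau_t}\sum_jx^j\omega^j,\qquad\text{where }\ \omega(\zeta)=\frac{(t+1)(1-\zeta)}{2(t-\zeta)} .$$

Here the $\mathsf L_j$ are the Laguerre polynomials, which are orthonormal for the weight $W_{\tau_t}$.

The function $F_0^{\Delta^\eta}(\zeta)=F(1-\eta+\eta\zeta)$ is rational and vanishes at infinity. Its only pole is real and larger than $t$. So $\Delta^\eta$ is a finite linear combination of $x$-derivatives of the thermal family at one point $x\in(0,1)$. Differentiating the two series gives

$$W_{\Delta^\eta}/W_{\tau_t}=\sum_ja_j\mathsf L_j,\qquad F_0^{\Delta^\eta}/F_0^{\tau_t}=\sum_ja_j\omega^j,$$

with the same geometrically decaying coefficients $a_j$.

The circle $|\omega|=1$ has real diameter $(-1,(3t+1)/(t+3))$, and $\zeta\mapsto1-\eta+\eta\zeta$ sends it to $\partial D_0$. Since $F_0^{\tau_R}(s)=(R-1)/(R-s)$, we obtain

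$$\chi^2:=\delta^2\int\frac{W_{\Delta^\eta}^2}{W_{\tau_t}}=\delta^2\sum_j|a_j|^2\le\delta^2\max_{\partial D_0}\Big|\frac F{F_0^{\tau_R}}\Big|^2\lesssim e^{-2kL_0}.$$

*Conclusion.* Choose $k$ with $e^{2kL_0}\asymp N$ and $\chi^2\le1/(2N)$. Let $A$ be an event of a Wigner-positive strategy. As $0\le\mathsf K\le1$, the Cauchy–Schwarz inequality gives, whatever the sign of $W_{\rho_1^\eta}$,

$$\mathbb P_{\rho_1}(A)^2\le(1+\chi^2)^n\,\mathbb P_{\rho_0}(A)\le\varepsilon^{-1/2}\,\mathbb P_{\rho_0}(A).$$

Thus $\mathbb P_{\rho_0}(A)\le\varepsilon$ implies $\mathbb P_{\rho_1}(A)\le1/2$. No Wigner-positive test has both error probabilities at most $\varepsilon$, and (12) gives the result. □

### C.4 Proof of Theorem 2.4

Fix $B'\in(B,B_1)$. We build $R,\theta,\Delta,V$ as in C.1, with a small parameter $\beta$ in place of $B$. By Lemma 5(iii), we can fix $\beta$ so that

$$B'\Big(\frac{\theta}{2\beta(1-\theta)}\Big)^{r/2}<B_1(8\gamma)^{-r/2}.\tag{13}$$

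Let $\rho_0$ be diagonal with entries $h_0e^{-B(2j)^{r/2}}$, where $h_0<1$ normalizes the trace. Since $r<2$, we have $\rho_0\ge h\tau_R$ for some $h>0$. For a small constant $h_1\le1$, put

$$M=\frac{\theta\log V}{2\beta},\qquad\delta=h_1e^{\beta M-B'M^{r/2}} .$$

By (11), $|\Delta_{i,j}|\le e^{-\beta\max(M,\,i+j)}$. For large $M$ the function $\beta x-B'x^{r/2}$ increases on $[M,\infty)$. Hence

$$\delta|\Delta_{i,j}|\le h_1e^{-B'(i+j)^{r/2}}\qquad\text{for all }i,j .$$

By concavity, $\sqrt{(\rho_0)_{i,i}(\rho_0)_{j,j}}\ge h_0e^{-B(i+j)^{r/2}}$. So $\|\rho_0^{-1/2}\delta\Delta\rho_0^{-1/2}\|_2\le1$ if $h_1$ is small enough. Then $\rho_0$ and $\rho_1=\rho_0+\delta\Delta$ belong to $\mathcal R(1,B,r)$.

Choose the least $k$ with $V^{1-\theta}\ge AN$. Since $\delta^2\le V^\theta$, Lemma 2 applies. Moreover

$$M=\frac{\theta\log N}{2\beta(1-\theta)}+O(1),\qquad\|\rho_1-\rho_0\|_2^2\gtrsim(\log N)^{-1/2}e^{-2B'M^{r/2}} .$$

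The theorem follows from (13). □

## Appendix D. Technical lemmas

**Lemma 3.** *Let $(U,\Lambda)$ be $(D,L)$ or $(D_0,L_0)$. There is $\xi\in(0,R)$ such that $m(s)=R(s-\xi)/(R^2-\xi s)$ maps $U$ onto $e^{-\Lambda}\mathbb D$. One has $m(\mathbb D)=-u+\alpha\mathbb D$ with $u>0$ and $u+\alpha=|m(-1)|<1$. For $x\in[0,1]$ and $h\ge0$, the quantity*

$$(1-\alpha e^{x(\Lambda+h)})(1-\alpha e^{x(\Lambda-h)})-u^2e^{2x\Lambda}\tag{14}$$

*is a positive multiple of $\sinh^2B-S(x;\Lambda,h)$. For $U=D_0$, one has $u+\alpha=e^{-\theta_0L_0}$.*

*Proof.* The disc $U$ has a positive centre, and its closure lies in $R\mathbb D$. Let $\xi$ be its centre for the hyperbolic metric of $R\mathbb D$. Then $\xi\in(0,R)$ and $m(U)=\lambda\mathbb D$ for some $\lambda<1$. The map $m$ increases on $(-R,R)$ and $m(1)+m(-1)<0$, which gives the description of $m(\mathbb D)$.

For two discs with centres $c_1,c_2$ and radii $a_1,a_2$, the inversive distance

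$$\iota=\frac{a_1^2+a_2^2-|c_1-c_2|^2}{2a_1a_2}$$

is preserved by $m$. We have $\iota(\mathbb D,R\mathbb D)=\cosh2B$. Using $\eta(t-1)=R-1$, we also find

$$\iota(\mathbb D,D)=\frac{R+1}{2\sqrt t},\qquad\iota(R\mathbb D,D)=\frac{(R+1)\sqrt t}{2R}=\cosh L,$$

$$\iota(\mathbb D,D_0)=\frac{R+1}{t+1},\qquad\iota(R\mathbb D,D_0)=\frac{(R+1)(t+1)}{4R}=\cosh L_0 .$$

In both cases, therefore, $\lambda=e^{-\Lambda}$ and $\iota(\mathbb D,U)=\cosh^2B/\cosh\Lambda$.

Consider

$$\Phi(x):=\iota\big(m(\mathbb D),e^{-x\Lambda}\mathbb D\big)=\frac{e^{-x\Lambda}+(\alpha^2-u^2)e^{x\Lambda}}{2\alpha}.$$

This is a linear combination of $e^{\pm x\Lambda}$ with $\Phi(0)=\cosh2B$ and $\Phi(1)=\cosh^2B/\cosh\Lambda$. These two values determine it:

$$\Phi(x)=2\sinh^2B\,\frac{\sinh((2-x)\Lambda)}{\sinh2\Lambda}+\frac{\cosh((1-x)\Lambda)}{\cosh\Lambda}.$$

The quantity (14) equals $2\alpha e^{x\Lambda}(\Phi(x)-\cosh xh)$, and

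$$\Phi(x)-\cosh xh=\frac{2\sinh((2-x)\Lambda)}{\sinh2\Lambda}\big(\sinh^2B-S(x;\Lambda,h)\big).$$

For $h=0$, the first positive zero of (14) is given by $e^{-x\Lambda}=u+\alpha$. This proves the last claim. □

**Lemma 4.** *There are $0<p_1<p_2<1$ and $\alpha\in(0,1)$ such that, for all $k,d\ge0$,*

$$\|e_{k,d}\|^2_{d,\mathbb D}=\alpha\,V_{k,d}^{-\theta}\;\mathbb P(Y_1=Y_2),$$

*where $Y_1\sim\mathrm{Bin}(k+d,p_1)$ and $Y_2\sim\mathrm{Bin}(k,p_2)$ are independent. In particular $\|e_{k,d}\|^2_{d,\mathbb D}\le V_{k,d}^{-\theta}$. For $k\ge1$ and $d=d(k):=\lceil kp_2/p_1\rceil-k$, one also has $\|e_{k,d}\|^2_{d,\mathbb D}\gtrsim k^{-1/2}V_{k,d}^{-\theta}$.*

*Proof.* Apply Lemma 3 with $U=D$ and $h=b$. The quantity (14) is nonnegative on $[0,\theta]$ and vanishes at $\theta$. Since $u>0$, the factor $1-\alpha e^{x(L+b)}$ cannot vanish on $[0,\theta]$, and it is positive at $0$. So the numbers

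$$p_1=1-\alpha e^{\theta(L+b)},\qquad p_2=1-\alpha e^{\theta(L-b)}$$

satisfy $0<p_1<p_2<1$ and $p_1p_2=u^2e^{2\theta L}$.

Write $m=-u+\alpha\varphi$, where $\varphi$ is a Möbius map of $\mathbb D$ onto itself. Expand $m^k$ in powers of $\varphi$, and use (4) and the identity $\binom{k+d}{k}\binom ki=\binom{k+d}{i}\binom{k-i+d}{k-i}$. This gives

$$\|e_{k,d}\|^2_{d,\mathbb D}=\alpha\sum_{i=0}^k\binom{k+d}{i}\binom ki u^{2i}\alpha^{2k+d-2i}.$$

Since $V_{k,d}=e^{(k+d)(L+b)}e^{k(L-b)}$, we have

$$V_{k,d}^\theta\,u^{2i}\alpha^{2k+d-2i}=p_1^i(1-p_1)^{k+d-i}\,p_2^i(1-p_2)^{k-i},$$

and the formula follows.

For $d=d(k)$, the means of $Y_1$ and $Y_2$ differ by less than $1$. By the de Moivre–Laplace local limit theorem, both laws give mass $\gtrsim k^{-1/2}$ to each integer within $\sqrt k$ of $kp_2$ when $k$ is large. Hence $\mathbb P(Y_1=Y_2)\gtrsim k^{-1/2}$. □

**Lemma 5.** *For all $B>0$ and $\eta\in(0,1)$:*

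*(i) $\theta_0<\theta$;*

*(ii) $B/(B+4\gamma)<\theta_0$;*

*(iii) $\theta\sim B/(4\gamma)$ as $B\to0$ with $\eta$ fixed, and $1-\theta\sim2\gamma/B$ as $\eta\to1$ with $B$ fixed.*

*Proof.* (i) Fix $x\in(0,1)$. For $h\ge0$, define $\Lambda=\Lambda(h)\ge L$ by $\cosh\Lambda=\cosh L\cosh h$, so that $\Lambda\le L+h$. Differentiation gives

$$\frac{d}{dh}S(x;L,h)=x\cosh L\sinh h\cdot\frac{\sinh L\,\sinh xh}{\sinh((2-x)L)\,\sinh h},$$

$$\frac{d}{dh}S(x;\Lambda,0)=x\cosh L\sinh h\cdot\frac{\sinh(x\Lambda)/(x\sinh\Lambda)+\cosh\Lambda}{1+\cosh((2-x)\Lambda)}.$$

For $0<a<a'$ one has $\sinh a/\sinh a'<e^{a-a'}$. So the fraction in the first line is smaller than $e^{-(1-x)(L+h)}\le e^{-(1-x)\Lambda}$.

By concavity, $1-e^{-2x\Lambda}\ge x(1-e^{-2\Lambda})$, that is, $\sinh(x\Lambda)/(x\sinh\Lambda)\ge e^{-(1-x)\Lambda}$. Also $\cosh\Lambda\ge e^{-(1-x)\Lambda}\cosh((2-x)\Lambda)$. So the fraction in the second line is at least $e^{-(1-x)\Lambda}$.

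The two functions of $h$ agree at $h=0$. Integrating up to $h=b$ gives $S(x;L,b)<S(x;L_0,0)$. Taking $x=\theta$ proves (i).

(ii) Since $t=R+4\gamma(R-1)$, we have

$$\cosh L_0=\cosh^2B+4\gamma\sinh B\cosh B.\tag{15}$$

Put $X=\theta_0L_0/2$ and $Y=(1-\theta_0)L_0/2$. By (9), $\tanh^2B=\tanh X\tanh L_0$, and hence $\cosh^2B=\cosh L_0\cosh X/\cosh(X+2Y)$. With (15), this gives

$$4\gamma\tanh B=\cosh2Y+\tanh X\sinh2Y-1>2Y(Y+\tanh X).$$

The function $v\mapsto\log\operatorname{artanh}(e^v)$ is convex on $(-\infty,0)$, because $\operatorname{artanh}$ has nonnegative Taylor coefficients. Therefore $B^2\le XL_0$. From $L_0=2X+2Y$ we also get

$$L_0\tanh X\le2X(Y+\tanh X),\qquad\tanh L_0\le2(Y+\tanh X).$$

It follows that

$$(B\tanh B)^2\le XL_0\tanh X\tanh L_0\le4X^2(Y+\tanh X)^2 .$$

Thus $4\gamma/B>Y/X=(1-\theta_0)/\theta_0$, which is (ii).

(iii) As $B\to0$, we have $b=B/\eta+O(B^2)$ and $L^2\sim8\gamma B$, so $b=o(L)$. The bracket in the definition of $S$ equals

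$$\cosh L\,(\cosh xb-1)+2\sinh(xL/2)\sinh((2-x)L/2).$$

Hence $S(x;L,b)\sim xL^2/2$ uniformly in $x\in(0,1]$, and $\theta\sim2B^2/L^2\sim B/(4\gamma)$.

As $\eta\to1$, we have $L,b\to B$ and $\theta\to1$. By (15),

$$S(1;L,b)-S(\theta;L,b)=4\gamma\sinh B\cosh B .$$

Since $\partial_xS(1;B,B)=2B\sinh B\cosh B$, the mean value theorem gives $1-\theta\sim2\gamma/B$. □
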